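# EXCHANGING PAYMENTS FOR RANDOM AUDITS IN DELEGATED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer of automated judgments can obtain quality by checking them against expert labels or by paying the provider to work. We determine how far payment can replace checking when the attainable accuracy is unknown. The provider delivers a binary judge from a class closed under negation, on a known finite population of items. It is risk-neutral, holds a private prior, and can learn the experts' label probabilities through hidden effort of cost $c$. The buyer then audits $m$ independently drawn items and pays between $0$ and $Kc$. Let $v_m$ be the smallest excess error that $m$ audits can certify under arbitrary reporting. For every such class, every $m$, and every $K\ge250$, the smallest excess error that a contract can secure with probability $0.8$ lies between $v_m/K^{3/2}$ and $v_m/K$, up to absolute constants. Neither exponent can be improved uniformly over classes. The lower bound covers every payment rule in this model. For unrestricted judges on equally likely items, we also determine the minimum budget up to constants.

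## 1 INTRODUCTION

Suppose an evaluation lab hires a service to build an automated judge. For each question in a known pool, the judge says which of two language models gave the better answer. The lab checks a random sample against expert labels and finds 84% agreement. Careful work might have reached 86%, or the experts may disagree so often that 84% is the best possible. The lab could buy enough labels to settle this. It could also offer more money for agreement and rely on the service's own interest.

Anonymous (2026) studies these two instruments together. Audits protect a prediction-powered test against arbitrary reports, and a capped agreement bonus makes the reports better. That design requires the accuracy of the cheap review procedure and a range for the accuracy of the careful one. The paper ends by noting that both must be estimated in practice. In its case study, the accuracy gain is so small that the required bonus exceeds the cap. This raises the question of whether a better contract, supported by more audits, could remove the obstacle.

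We study the question with both accuracies unknown and with an arbitrary payment rule. The provider delivers a binary judge from a class closed under negation, after which $m$ independent items are audited. Hidden effort reveals the label probabilities to the provider, and payment is capped at $K$ times the cost of that effort. Write $\varepsilon^\star(m,K)$ for the smallest excess error a contract secures with probability $0.8$, whatever the provider's prior. Write $v_m$ for the smallest excess error the same audits can certify against an adversary. For every such class and $K\ge250$, we prove

$$\frac{v_m}{K^{3/2}}\ \lesssim\ \varepsilon^\star(m,K)\ \lesssim\ \frac{v_m}{K}. \tag{1}$$

Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

Thus, when the cap is a fixed multiple of the effort cost, motivating a rational provider is statistically as hard as verifying an adversarial one. A larger cap always helps, by a factor that no choice of class can make larger than order $K^{3/2}$. Where the audit requirement for verification scales as $\varepsilon^{-2}$, payment divides that requirement by a factor between order $K^2$ and order $K^3$. Both ends of (1) occur. Unrestricted judges attain the upper bound, and a class of nearly orthogonal judges, chosen for the given $K$, attains the lower bound.

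The lower bound is the main difficulty. A contract does not directly supply a verifier, because the buyer does not know how much a diligent provider should earn. We show that a successful contract must contain a very weak test for very weak signals. We then turn that test into a powerful test for larger signals without drawing any more labels.

## 2 Related Work

Prediction-powered inference corrects inexpensive predictions with gold labels (Angelopoulos et al., 2023). Anonymous (2026) and Yin et al. (2026) let the quality of the supplied labels respond to payment. From the former we take random audits, two effort levels, a payment cap, and the comparison between arbitrary and rational reporting. Our provider chooses effort once for the whole study. Our objective is the quality of its judgments, rather than the power of one downstream test.

The closest contract results concern delegated learning. With two actions and known outcome distributions, Saig et al. (2023) show that the minimum cap is the cost gap divided by a total variation distance. Saig et al. (2026) add adaptive inspection. Ananthakrishnan et al. (2024) identify unknown optimal accuracy as a central obstacle, and analyze linear contracts and screening menus under a parametric learning curve. Li et al. (2022) and Chen and Yu (2021) optimize bounded scoring rules for information acquisition. Rational proofs replace soundness by payment in computational problems (Azar and Micali, 2012; Chen et al., 2016). To our knowledge, no earlier result relates the best capped contract to the sample complexity of verification class by class.

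PAC verification treats the provider as an adversary (Goldwasser et al., 2021). Mutreja and Shafer (2023) prove a lower bound of order $\sqrt d/\varepsilon^2$ at VC dimension $d$, using Paninski (2008). Bun et al. (2026) relate verification to identity testing against a class of distinguishers. Proposition 3.1 is a simple version of that relation, which we do not claim as new. Our proofs use standard resampling operators (O'Donnell, 2014), the inequality of Efron and Stein (1981), and second-moment bounds for mixtures (Ingster and Suslina, 2003). Adding incentive constraints along a path is classical (Rochet, 1987), as are the role of detectable deviations (Rahman, 2012) and bonuses measured against a self-chosen target (Weitzman, 1976).

## 3 Problem Formulation

The lab is the principal and the service is the provider. The principal announces a contract, the provider chooses effort and delivers a judge, and audits determine payment.

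### 3.1 Items, Judges, and Effort

Items have a known distribution $w$ with full support on a finite set $\mathcal X$. An expert labels item $X$ with $Y\in\{-1,1\}$. The function $f(x)=\mathbb E[Y\mid X=x]$ is an unknown element of $\mathcal F=[-1,1]^{\mathcal X}$. An audited record $Z=(X,Y)\in\mathcal Z$ has law

$$P_f(x,y)=w(x)\{1+yf(x)\}/2.$$

The principal draws $m\ge1$ independent records, and $\mathbb E_f$ denotes expectation under $P_f^m$.

Judges belong to a nonempty class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ with $\mathcal H=-\mathcal H$. Reversing all the verdicts of a judge therefore gives another judge. Define

$$\langle h,f\rangle=\sum_xw(x)h(x)f(x),\qquad \|f\|=\max_{h\in\mathcal H}\langle h,f\rangle,\qquad \Delta(h,f)=\|f\|-\langle h,f\rangle .$$

Then $\|\cdot\|$ is a seminorm. Judge $h$ agrees with the expert with probability $(1+\langle h,f\rangle)/2$, so its *regret* $\Delta(h,f)$ is twice its excess error rate. We also write $\|f\|_2^2=\langle f,f\rangle$ and $\widehat S_h=m^{-1}\sum_ih(X_i)Y_i$.

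The function $f$ is drawn from a finitely supported prior known only to the provider. Low effort is free and gives no further information. High effort costs $c>0$ and reveals $f$. Effort is hidden, and the principal knows the accuracy of neither procedure.

### 3.2 Contracts and Best Responses

A *contract* with cap $M$ is a nonempty closed set of options $a=(h_a,t_a)$, where $h_a\in\mathcal H$ and $t_a:\mathcal Z^m\to[0,M]$. After choosing effort, the provider selects an option. It delivers $h_a$, the audits are drawn, and it receives $t_a(Z_1,\dots,Z_m)$. It maximizes expected payment minus effort cost. Put

$$K=M/c,\qquad u_a(f)=\mathbb E_ft_a,\qquad U(f)=\max_au_a(f).$$

An option may encode any additional report, or a plan for answering questions during the audits. Randomized payments are included by taking their conditional means. Participation is automatic because payments are nonnegative and low effort is free.

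A contract *secures* $\varepsilon>0$ if, for every prior and every best response,

$$\Pr\{\Delta(h_a,f)>\varepsilon\}\le1/5. \tag{2}$$

Let $\varepsilon^\star(m,K)$ be the infimum of the values that can be secured.

### 3.3 The Benchmark Under Arbitrary Reporting

A *verifier* is a set of pairs $(h,\psi)$, where $h\in\mathcal H$ and $\psi:\mathcal Z^m\to[0,1]$ is an acceptance probability. It *certifies* $\varepsilon$ if two conditions hold for every $f$. Some pair has $\mathbb E_f\psi\ge0.9$, and every pair with $\Delta(h,f)>\varepsilon$ has $\mathbb E_f\psi\le0.1$. Let $v_m$ be the infimum of the values that can be certified.

It is convenient to use an equivalent testing quantity. A set $\mathcal G\subseteq\mathcal F$ is *detectable* if some test $\phi:\mathcal Z^m\to[0,1]$ has $\mathbb E_0\phi\le0.1$ and $\mathbb E_\xi\phi\ge0.9$ for all $\xi\in\mathcal G$. Define the *detection radius*

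$$\rho_m=\min\big\{R\ge0:\ \{\xi\in\mathcal F:\|\xi\|>R\}\text{ is detectable}\big\}. \tag{3}$$

The minimum is attained because the set of tests is compact.

**Proposition 3.1 (Verification and detection).** *For every $m$, we have $m^{-1/2}\le\rho_m\le1$ and $\rho_m/10\le v_m\le4\rho_m$.*

The proof is in Appendix A.2. All results below refer to the model of this section.

## 4 Paying Above an Audited Benchmark

The plain agreement bonus $M(1+\widehat S_h)/2$ spreads the cap over all possible accuracies. Its expected payment, and hence its incentive, is the same for every $m$. A steeper bonus must be centered near the best attainable accuracy. We let the provider choose the center and use the audits to check it.

The provider submits a judge $h$ and predictions $p\in\mathcal F$. Replace each audited label by an independent sign with conditional mean $\{Y-p(X)\}/2$. We call such an operation *relabeling*. The new records have law $P_{(f-p)/2}$. Let $\phi_p$ be the conditional probability that a test attaining (3) rejects them. With $[x]_0^1=\min\{1,\max\{0,x\}\}$, the payment is

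$$t_{p,h}=\frac{2M}{3}(1-\phi_p)+\frac M3\left[\frac12+\frac{\widehat S_h-\|p\|}{12\rho_m}\right]_0^1. \tag{4}$$

**Theorem 4.1 (Payment improves on verification).** *For every class, every $m$, and $K\ge250$, contract (4) secures $240\rho_m/K$.*

The provider may understate the benchmark $\|p\|$, but the first term limits the understatement to order $\rho_m$. Within that range the second term has slope of order $M/\rho_m$. Appendix A.3 gives the proof. The guarantee survives if the provider has further procedures of nonnegative cost. It also survives a private preference among judges, provided that $c$ is increased by the range of that preference.

## 5 Limits on Every Contract

### 5.1 The Lower Bound

**Theorem 5.1 (Verification limits payment).** *For every class, every $m$, and $K\ge1$, a contract that secures $\varepsilon$ satisfies*

$$\varepsilon\ \ge\ \frac{\rho_m}{30000\,K^{3/2}}.$$

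*This holds even if (2) is required only for two-point priors and ties are broken in the principal's favor.*

Proposition 3.1 and Theorems 4.1 and 5.1 give (1). To express this in audits, let $n(R)$ be the least $m$ with $\rho_m\le R$. Let $m^\star(\varepsilon,K)$ be the least $m$ at which $\varepsilon$ can be secured. For $K\ge250$,

$$n\big(30000K^{3/2}\varepsilon\big)\ \le\ m^\star(\varepsilon,K)\ \le\ n\big(K\varepsilon/240\big).$$

The proof follows a sequence of increasingly informed providers. Consider a provider whose prior is uniform on $f\pm\zeta$, where no judge is accurate at both points. This provider must be induced to work. It can also shirk and select the option that is best at $f$. If that option pays almost as much at $f\pm\zeta$ on average, then the average of $U(f\pm\zeta)$ must exceed $U(f)$ by at least $c/2$. The cap permits only about $2K$ such steps.

At some point, therefore, a payment function must react to every available perturbation. The reaction may be as small as $M/(2K)$. The next result shows that even this is enough for a test.

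**Proposition 5.2 (Amplification without further labels).** *Let $0<s\le1/4$ and $\phi:\mathcal Z^m\to[0,1]$. The set of all $\xi\in\mathcal F$ satisfying*

$$\tfrac12\big(\mathbb E_{r\xi}\phi+\mathbb E_{-r\xi}\phi\big)-\mathbb E_0\phi\ \ge\ 160s^2\qquad\text{for some }r\in[0,s] \tag{5}$$

*is detectable with the same $m$ records.*

Taking $s$ of order $K^{-1/2}$ costs a factor $\sqrt K$ in radius, and the length of the sequence costs a factor $K$. Appendix B proves both results.

### 5.2 Revised Judges and Uncorrected Predictions

The principal might use the audits to change the delivered judge. In a *contract with revision*, each option specifies a randomized map from the audited records to $\mathcal H$, and (2) applies to its output.

**Proposition 5.3 (Revision after the audits).** *If $K\ge3$ and a contract with revision secures $\varepsilon$, then*

$$\max\{\varepsilon,\,10/\sqrt m\}\ge\frac{\rho_{2m}}{30000K^{3/2}}.$$

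Thus the lower bound persists, with twice the sample size, whenever the audits suffice to evaluate one fixed judge to accuracy $\varepsilon$.

The principal might instead hope to buy predictions that need no prediction-powered correction. In a *prediction contract*, each option delivers some $p\in\mathcal F$. The loss in (2) becomes $\|p-f\|$, the largest bias over the contrasts in $\mathcal H$.

**Proposition 5.4 (Bias of paid predictions).** *If $K\ge1$ and a prediction contract secures $\varepsilon$, then $\varepsilon\ge\rho_m/(5000\sqrt K)$.*

Appendix B.4 proves both propositions.

## 6 Sharpness and Minimum Cost

### 6.1 Unrestricted Judges

**Theorem 6.1 (The exponent one is attained).** *Let $w$ be uniform on $d$ items, let $\mathcal H=\{-1,1\}^{\mathcal X}$, and put $\lambda=\min\{1,d^{1/4}/\sqrt m\}$. Then $\rho_m\asymp\lambda$, and*

$$\varepsilon^\star(m,K)\asymp\lambda/K\qquad(K\ge250).$$

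*The lower bound on $\varepsilon^\star$ holds for all $K\ge1$.*

The plain agreement bonus secures $10/K$ with one audit (Appendix A.3). For unrestricted judges it is therefore optimal up to a constant until the number of audits exceeds $\sqrt d$. Below that level, no payment rule avoids a cap inversely proportional to the desired accuracy gain.

**Corollary 6.2 (Minimum budget).** *In the setting of Theorem 6.1, let each audit cost $g>0$ and let $0<\varepsilon\le1/2$. The infimum of the budget $M+gm$ over contracts securing $\varepsilon$ is, up to absolute constants,*

$$c+g+\min\left\{\frac c\varepsilon,\ \left(\frac{c^2g\sqrt d}{\varepsilon^2}\right)^{1/3}\right\}.$$

For comparison, certifying a small $\varepsilon$ under arbitrary reporting requires audits costing order $g\sqrt d/\varepsilon^2$.

### 6.2 Nearly Orthogonal Judges

**Theorem 6.3 (The exponent three halves is attained).** *For every $K\ge400$, there are a population, a class $\mathcal H$, and a sample size $m$ for which*

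$$\varepsilon^\star(m,K)\le12000\,\rho_m/K^{3/2}.$$

The contract lets the provider exempt a short list of judges from its benchmark, at a fee of order $M/K$ each. Concealing a judge that exceeds the benchmark by order $\rho_m/\sqrt K$ costs more in expectation than listing it. The bonus can then be concentrated on a window that is $\sqrt K$ times narrower. Appendix C contains the proofs for this section.

## 7 Discussion

When attainable accuracy is unknown, the guarantee available against an adversary also governs what can be bought from a rational provider. The two differ by a factor between order $K$ and order $K^{3/2}$, regardless of the size or structure of the class. Any improvement in verification therefore yields a contract, and any lower bound for verification constrains every payment rule.

Several restrictions matter. Audited items are independent population draws, so targeted audits are not covered. High effort reveals $f$ exactly, and we do not model how its cost depends on the class. The cap applies to every realized payment. The constants are not optimized, and the contracts need not be efficient to compute. We have not characterized which classes lie at each end of (1).

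## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

Section 3 contains the assumptions, and the appendices prove every numbered result. No claim relies on simulation.

## SUPPLEMENTARY MATERIAL

Appendix A develops resampling estimates and proves Proposition 3.1 and Theorem 4.1. Appendix B proves the lower bounds. Appendix C treats the two extremal classes. Except in Appendix C.2, we choose monetary units so that $M=1$ and $c=1/K$. We write $\rho=\rho_m$.

## A PROOFS FOR VERIFICATION AND PAYMENT

### A.1 Resampling Estimates

Let $\Phi$ map $\mathcal Z^m$ into a Hilbert space with norm $|\cdot|$, and put $\operatorname{Var}\Phi=\mathbb E|\Phi-\mathbb E\Phi|^2$. For $z\in\mathcal Z^m$ and $r\in[0,1]$, define

$$Q_i=(1-r)P_0+r\delta_{z_i},\qquad T_r\Phi(z)=\int\Phi\,d(Q_1\otimes\dots\otimes Q_m).$$

Each record is kept with probability $r$ and otherwise redrawn from $P_0$. Hence $T_rT_{r'}=T_{rr'}$ and

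$$\mathbb E_\xi T_r\Phi=\mathbb E_{r\xi}\Phi. \tag{6}$$

Now set coordinate $i$ equal to $v$, integrate the other coordinates of $\Phi$ against the $Q_j$, and subtract the $P_0$-mean in $v$. Call the result $\gamma_i(v)$. Define $G_r\Phi(z)=(\gamma_1,\dots,\gamma_m)$, with Hilbert norm given by $|G_r\Phi(z)|^2=\sum_i\int|\gamma_i|^2dP_0$.

**Lemma A.1.** *Suppose $|\Phi|\le L$ everywhere, $r,s\in[0,1/2]$, and $\xi\in\mathcal F$.*

*(a) We have $|G_r\Phi|\le\sqrt2L$ and $\operatorname{Var}_\xi T_r\Phi\le2r^2\,\mathbb E_\xi|G_r\Phi|^2\le4r^2L^2$.*

*(b) We have $G_r\Phi=T_{2r}G_{1/2}\Phi$.*

*(c) If the Hoeffding components of $\Phi$ under $P_0^m$ vanish in all degrees below $\ell$, then*

$$\mathbb E_0\sup_{0\le r\le s}|T_r\Phi|^2\le\tfrac43s^{2\ell}L^2.$$

*Proof.* If $P\le2Q$, then $\operatorname{Var}_P\le2\operatorname{Var}_Q$, since variance is the minimum mean squared distance to a constant. Here $P_0\le2Q_i$, and first-order projections under a product measure are orthogonal. Therefore

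$$|G_r\Phi(z)|^2\le2\sum_i\operatorname{Var}_{Q_i}\gamma_i\le2\operatorname{Var}_{\otimes_iQ_i}\Phi\le2L^2.$$

The function $\gamma_i$ does not depend on $z_i$, and neither does $T_r\Phi(z)-r\gamma_i(z_i)$. The Efron–Stein inequality bounds a variance by the sum of the expected conditional variances in each coordinate. With $P_\xi\le2P_0$, it gives

$$\operatorname{Var}_\xi T_r\Phi\le r^2\sum_i\mathbb E_\xi\operatorname{Var}_{P_\xi}\gamma_i\le2r^2\,\mathbb E_\xi|G_r\Phi|^2.$$

This proves (a). Linearity gives $G_r\Phi=T_rG_1\Phi$, which implies (b).

For (c), let $\Phi_k$ be the component of degree $k$. Then $T_r\Phi=\sum_{k\ge\ell}r^k\Phi_k$ and $\sum_k\mathbb E_0|\Phi_k|^2\le L^2$. Apply Cauchy–Schwarz and $\sum_{k\ge\ell}s^{2k}\le\frac43s^{2\ell}$. □

For a test $\phi$, applying (a) to $\phi-1/2$ gives

$$\operatorname{Var}_\xi T_r\phi\le r^2\qquad(0\le r\le1/2). \tag{7}$$

### A.2 Proof of Proposition 3.1

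The empty set is detectable, so $\rho\le1$. For $h\in\mathcal H$, the function $\xi=h/\sqrt m$ has $\|\xi\|=m^{-1/2}$ and $D_{\rm KL}(P_\xi\|P_0)\le1/m$. Pinsker's inequality gives $\operatorname{TV}(P_\xi^m,P_0^m)\le2^{-1/2}<0.8$. Thus $\rho\ge m^{-1/2}$.

For each $p\in\mathcal F$, let $h_p$ maximize $\langle h,p\rangle$, and offer the pair $(h_p,1-\phi_p)$ with $\phi_p$ as in Section 4. The choice $p=f$ is accepted with probability at least $0.9$. Since $\Delta(h_p,f)\le2\|f-p\|$, regret above $4\rho$ implies $\|(f-p)/2\|>\rho$. Acceptance then has probability at most $0.1$. Hence $v_m\le4\rho$.

Conversely, suppose a verifier certifies $\varepsilon$. Take a pair $(h,\psi)$ with $\mathbb E_0\psi\ge0.9$. Let $\bar z$ be $z$ with every label reversed, and put $\phi(z)=\max\{1-\psi(z),1-\psi(\bar z)\}$. Then $\mathbb E_0\phi\le0.2$. One of $\Delta(h,\pm\xi)$ is at least $\|\xi\|$, so $\mathbb E_\xi\phi\ge0.9$ whenever $\|\xi\|>\varepsilon$.

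Reject when $T_{1/10}\phi>0.55$. By (6), (7), and Chebyshev's inequality, the error probability is at most $0.01/0.35^2<0.1$, both at zero and whenever $\|\xi\|>10\varepsilon$. Thus $\rho\le10v_m$. □

### A.3 Proof of Theorem 4.1

We use the following observation for every upper bound.

**Lemma A.2.** *Suppose that, for all $f$ and $a$, the inequality $u_a(f)\ge U(f)-5/K$ implies $\Delta(h_a,f)\le\varepsilon$. Then the contract secures $\varepsilon$.*

*Proof.* High effort followed by an optimal option yields $\mathbb EU(f)-1/K$. Every best response therefore has $\mathbb E[U(f)-u_a(f)]\le1/K$. The shortfall is nonnegative, so Markov's inequality gives (2). □

The argument is unchanged if more procedures are available. A private preference of range $B$ raises the bound on the expected shortfall from $c$ to $c+B$. For the plain agreement bonus the shortfall equals $\Delta/2$, so that bonus secures $10/K$.

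Now consider (4), which is a closed menu by continuity in $p$. Suppose $(p,h)$ is within $5/K$ of optimal at $f$. Reporting $p=f$ earns at least $0.6$. A report with $\|f-p\|>2\rho$ earns at most $\frac23(0.1)+\frac13=0.4$. Hence $\|f-p\|\le2\rho$.

Let $B(\widehat S_h)$ be the clipped term in (4). The variables $h(X_i)Y_i$ are independent signs with mean $y=\langle h,f\rangle$. For fixed $p$, the expected clipped term is therefore a nondecreasing function $b(y)$. Let $S'$ be the sum of $m-1$ such signs divided by $m$. Then

$$b'(y)=\frac m2\,\mathbb E\big[B(S'+1/m)-B(S'-1/m)\big]\ \ge\ \frac{\Pr\{|S'-\|p\||\le5\rho\}}{12\rho},$$

where we used $1/m\le\rho$. Also,

$$\mathbb E(S'-y)^2=\frac{(m-1)(1-y^2)+y^2}{m^2}\le\frac1m\le\rho^2.$$

For $y\in[\|f\|-\rho,\|f\|]$ we have $|y-\|p\||\le3\rho$. Markov's inequality gives $b'(y)\ge1/(16\rho)$ on this interval.

Keeping $p$ and replacing $h$ by a best judge thus raises expected payment by at least $\min\{\Delta(h,f),\rho\}/(48\rho)$. This gain is at most $5/K$. Since $K>240$, it follows that $\Delta(h,f)\le240\rho/K$. Apply Lemma A.2. □

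## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Proposition 5.2

Average $\phi(z)$ and $\phi(\bar z)$, and subtract the conditional $P_0^m$-mean of this average given $X_1,\dots,X_m$. Call the result $\Phi$, so that $|\Phi|\le1$. The item distribution is the same under every hypothesis. Hence $\mathbb E_{r\xi}\Phi$ equals the left side of (5).

By invariance under label reversal, $\mathbb E_0[\Phi\mid Z_i=(x,y)]$ does not depend on $y$. Its average over $y$ is zero, so it vanishes. Thus $\Phi$ has no Hoeffding components of degree zero or one, and $\mathbb E_0G_{1/2}\Phi=0$.

Reject when

$$\sup_{0\le r\le s}|T_r\Phi|>6s^2\qquad\text{or}\qquad\sup_{0\le r\le s}|G_r\Phi|>15s.$$

Apply Lemma A.1(c) to $\Phi$ with $\ell=2$. Using (a) and (b), apply it also to $G_{1/2}\Phi$ with $\ell=1$, $L=\sqrt2$, and $2s$ in place of $s$. The null rejection probability is at most

$$\frac{4/3}{36}+\frac{32/3}{225}<0.1.$$

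Now fix $\xi$ and $r$ satisfying (5). Parts (a) and (b) give $\operatorname{Var}_\xi G_r\Phi\le32s^2$. If $|\mathbb E_\xi G_r\Phi|>33s$, the second condition fails with probability at most $32/18^2<0.1$.

Otherwise $\mathbb E_\xi|G_r\Phi|^2\le1121s^2$, and part (a) gives $\operatorname{Var}_\xi T_r\Phi\le2242s^4$. By (6), the mean of $T_r\Phi$ is at least $160s^2$. The first condition then fails with probability at most $2242/154^2<0.1$. □

### B.2 Detection on Random Subsets

The sequence constructed below must remain in $\mathcal F$, so it stops changing coordinates that become large. The next lemma shows that little of the detection radius is lost. For $A\subseteq\mathcal X$, define $\rho(A)$ as in (3), using only functions supported on $A$.

**Lemma B.1.** *Let $A$ be a random set with $\Pr(x\in A)\ge1/2$ for every $x$. If $R>0$ and $\rho(A)\le R$ almost surely, then $\rho\le130R$.*

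*Proof.* Put $b_A(x)=\mathbf 1_A(x)/\{2\Pr(x\in A)\}$, which lies in $[0,1]$ and has mean $1/2$. Convexity gives $\mathbb E_A\|b_A\xi\|\ge\|\xi\|/2$.

For each possible $A$, relabel with conditional mean $b_A(X)Y$ and apply a test attaining $\rho(A)$. The resulting test $\phi_A$ has $\mathbb E_0\phi_A\le0.1$, and it has $\mathbb E_\xi\phi_A\ge0.9$ whenever $\|b_A\xi\|>R$.

Let $q_A$ be the probability of the set $A$. Define a vector-valued statistic with coordinates

$$\Psi_{A,j}=\sqrt{q_A2^j}\,\big(T_{2^{-j}}\phi_A-\mathbb E_0\phi_A\big),\qquad j\ge1.$$

We have $\mathbb E_0\Psi=0$, and (7) gives $\operatorname{Var}_\xi\Psi\le\sum_j2^{-j}=1$ for all $\xi$. In particular, $\Psi$ is square-summable at every sample, since $P_0^m$ has full support.

For $x\ge0$, the sum of $2^j$ over those $j\ge1$ with $2^j<x$ is at least $x-2$. Equation (6) therefore yields

$$|\mathbb E_\xi\Psi|^2\ge0.8^2\,\mathbb E_A\left(\frac{\|b_A\xi\|}{R}-2\right)\ge0.64\left(\frac{\|\xi\|}{2R}-2\right).$$

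This exceeds $40$ when $\|\xi\|>130R$. By Chebyshev's inequality, rejecting when $|\Psi|>\sqrt{10}$ detects all such $\xi$. □

### B.3 Proof of Theorem 5.1

Fix a contract securing $\varepsilon$, and define

$$D(f,\zeta)=\tfrac12\big(\|f+\zeta\|+\|f-\zeta\|\big)-\|f\|.$$

*The price of one step.* Let $\zeta$ have a finitely supported symmetric law, with $f+\zeta\in\mathcal F$ and $D(f,\zeta)=2\varepsilon$ almost surely. Every judge satisfies

$$\Delta(h,f+\zeta)+\Delta(h,f-\zeta)=4\varepsilon+2\Delta(h,f)\ge4\varepsilon.$$

If the prior is the law of $f+\zeta$, every low-effort response thus has regret above $\varepsilon$ with probability at least $1/2$. By (2), high effort must be a best response. Consequently, for every option $a$,

$$\mathbb E\,U(f+\zeta)\ \ge\ \mathbb E\,u_a(f+\zeta)+1/K. \tag{8}$$

*Finding a step.* Put

$$s=(320K)^{-1/2},\qquad R=\rho/131,\qquad A(f)=\{x:|f(x)|\le1/2\}.$$

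Call $f\in\mathcal F$ *open* if $\rho(A(f))>R$ and $\|f\|\le sR/2-2\varepsilon$. Let $\mathcal S(f)$ be the compact symmetric set of functions $\zeta$ supported on $A(f)$ with $\max_x|\zeta(x)|\le s/2$ and $D(f,\zeta)=2\varepsilon$. Each such $\zeta$ has $f\pm\zeta\in\mathcal F$.

We claim that, for every open $f$ and every $t:\mathcal Z^m\to[0,1]$, some $\zeta\in\mathcal S(f)$ satisfies

$$\mathbb E_ft-\tfrac12\big(\mathbb E_{f+\zeta}t+\mathbb E_{f-\zeta}t\big)<160s^2=\frac1{2K}. \tag{9}$$

Relabel with conditional mean $f(X)+\mathbf 1_{A(f)}(X)Y/2$, which lies in $[-1,1]$. Let $\phi$ be the conditional expectation of $1-t$ evaluated at the relabeled records. For $\xi\in\mathcal F$ supported on $A(f)$ and $|r|\le1$,

$$\mathbb E_{r\xi}\phi=1-\mathbb E_{f+r\xi/2}\,t.$$

Since $\rho(A(f))>R$, the functions supported on $A(f)$ with norm above $R$ do not form a detectable set. By Proposition 5.2, one of them, say $\xi$, violates the inequality in (5) for every $r\in[0,s]$. Thus $\zeta=r\xi/2$ satisfies (9) for all these $r$.

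The function $r\mapsto D(f,r\xi/2)$ is continuous and vanishes at zero. By the triangle inequality, its value at $s$ is at least $s\|\xi\|/2-\|f\|>2\varepsilon$. Some $r\in[0,s]$ therefore gives $\zeta\in\mathcal S(f)$, which proves the claim.

*Adding the steps.* Start at $f_0=0$. While $f_k$ is open, apply the claim to the payment function of an option optimal at $f_k$. Set $f_{k+1}=f_k\pm\zeta$ with a fair independent sign. Let $\tau$ be the first index at which $f_k$ is not open.

By (8) and (9), each step raises $U$ by at least $1/(2K)$ in conditional expectation. Since $0\le U\le1$, we have $\mathbb E\min\{\tau,n\}\le2K$ for all $n$, and so $\mathbb E\tau\le2K$.

Each step raises $\|f_k\|$ by exactly $2\varepsilon$ in conditional expectation. Each coordinate is a bounded martingale with increments of size at most $s/2$. Bounded convergence gives

$$\mathbb E\|f_\tau\|\le4K\varepsilon,\qquad\mathbb Ef_\tau(x)^2\le\frac{s^2}{4}\,\mathbb E\tau\le\frac1{640}. \tag{10}$$

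In particular, $\Pr\{x\notin A(f_\tau)\}\le1/160$ for each $x$.

Suppose the event $\{\rho(A(f_\tau))\le R\}$ had probability at least $1/80$. Conditional on it, each $x$ would lie in $A(f_\tau)$ with probability at least $1/2$. Lemma B.1 would give $\rho\le130R<\rho$. Hence

$$\Pr\{\rho(A(f_\tau))\le R\}<1/80. \tag{11}$$

With probability above $79/80$, the sequence therefore stops with $\|f_\tau\|>sR/2-2\varepsilon$. By (10), $sR/2-2\varepsilon\le4.1K\varepsilon$. Since $K\ge1$,

$$\varepsilon\ge\frac{sR}{12.2K}=\frac{\rho}{12.2\cdot131\cdot\sqrt{320}\,K^{3/2}}\ge\frac{\rho}{30000K^{3/2}}.$$

The argument used only two-point priors. Inequality (8) needs only one best response satisfying (2). □

### B.4 Proofs of Propositions 5.3 and 5.4

*Proof of Proposition 5.3.* Increase $\varepsilon$ if necessary so that $\varepsilon\ge10/\sqrt m$. Define $R$, $\rho(A)$, and openness using sample size $2m$. At an open $f$, the claim (9) then holds for every $t:\mathcal Z^{2m}\to[0,1]$.

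The finite mixtures of the laws $(P_{f+\zeta}^{2m}+P_{f-\zeta}^{2m})/2$, for $\zeta\in\mathcal S(f)$, form a compact convex set in finite dimension. The minimax theorem gives a finitely supported symmetric law on $\mathcal S(f)$ with

$$\operatorname{TV}\big(P_f^{2m},\ \mathbb EP_{f+\zeta}^{2m}\big)\le\frac1{2K}\le\frac16. \tag{12}$$

We show that, under this prior, no rule $\widehat h$ based on $m$ records satisfies (2). If $\Delta(h_+,f+\zeta)\le\varepsilon$ and $\Delta(h_-,f-\zeta)\le\varepsilon$, adding the inequalities gives $\langle h_+-h_-,\zeta\rangle\ge2\varepsilon$. Hence, for at least one of $f\pm\zeta$, every judge with regret at most $\varepsilon$ has $|\langle h,\zeta\rangle|\ge\varepsilon$. A rule satisfying (2) would thus have $|\langle\widehat h,\zeta\rangle|\ge10/\sqrt m$ with probability at least $1/2-1/5=0.3$.

Compute $\widehat h$ from the first $m$ records and $\widehat S_{\widehat h}$ from the other $m$. Consider the event $|\widehat S_{\widehat h}-\langle\widehat h,f\rangle|>5/\sqrt m$. By Chebyshev's inequality, it has probability at most $0.04$ under $P_f^{2m}$ and at least $0.3\times0.96$ under the mixture. This contradicts (12).

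High effort must therefore be a best response, and (8) holds. By (12), this step raises $U$ by at least $1/(2K)$ in expectation. The final part of Appendix B.3 now applies with these symmetric steps. □

*Proof of Proposition 5.4.* Use $s$ and $R$ from Appendix B.3, and suppose $\varepsilon\le sR/2$. Now call $f$ open whenever $\rho(A(f))>R$. In the proof of (9), take $\zeta=s\xi/2$. Then $\|\zeta\|>\varepsilon$, so no prediction is within $\varepsilon$ of both $f+\zeta$ and $f-\zeta$.

Thus (8) and (9) hold for this step. As before, they give $\mathbb E\tau\le2K$, the coordinate bound in (10), and (11). But now $\rho(A(f_\tau))\le R$ almost surely, a contradiction. Hence $\varepsilon>sR/2\ge\rho/(5000\sqrt K)$. □

## C PROOFS FOR THE EXTREMAL CLASSES

### C.1 Proof of Theorem 6.1

Here $\|f\|=d^{-1}\sum_x|f(x)|\le\|f\|_2$. For $m\ge2$, the collision statistic

$$\binom m2^{-1}\sum_{i<j}d\,\mathbf 1\{X_i=X_j\}Y_iY_j$$

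has mean $\|\xi\|_2^2$ under $P_\xi^m$. Its kernel has second moment $d$, and the kernel's conditional mean given one record is $\xi(X)Y$. Its variance is therefore at most $4\|\xi\|_2^2/m+4d/m^2$. Chebyshev's inequality, together with $\rho\le1$, gives $\rho\lesssim\lambda$ for every $m$.

We next show that a contract securing $\varepsilon$ has $\varepsilon\gtrsim\lambda/K$ for $K\ge1$. Put $\nu=\lambda/20$. We may assume $\varepsilon\le\nu/2$, since otherwise the claim is immediate.

If $\|f\|\le\nu$, then $A(f)$ contains at least $d/2$ items. Let $\zeta$ consist of independent fair signs times $\sigma$ on $A(f)$, and let it vanish elsewhere. For every realization,

$$D(f,\zeta)=\frac1d\sum_{x\in A(f)}\big(\sigma-|f(x)|\big)_+.$$

This lies between $\sigma/2-\nu$ and $\sigma$. We can therefore choose $\sigma\in[2\varepsilon,4\nu]$ to make it equal to $2\varepsilon$. Then $f+\zeta\in\mathcal F$ and (8) applies.

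With $\zeta'$ an independent copy of $\zeta$,

$$1+\chi^2\big(\mathbb EP_{f+\zeta}^m\,\|\,P_f^m\big)=\mathbb E\left(1+\frac1d\sum_{x\in A(f)}\frac{\zeta(x)\zeta'(x)}{1-f(x)^2}\right)^m\le\exp\left(\frac{m^2\sigma^4}{d}\right).$$

Here we used $1+u\le e^u$, $\cosh u\le e^{u^2/2}$, and $1-f(x)^2\ge3/4$. The exponent is at most one. The total variation distance is thus at most $m\sigma^2/\sqrt d\le\sigma^2/\lambda^2$, and (8) gives

$$\mathbb E\,U(f+\zeta)\ge U(f)+1/K-\sigma^2/\lambda^2.$$

Take such steps from $f_0=0$. Stop at the first index $\tau$ at which $\|f_\tau\|>\nu$ or the sum $V$ of the squared amplitudes exceeds $\nu^2$. This time is bounded because $\sigma\ge2\varepsilon$, and $V\le17\nu^2$. Summing the last display gives $\mathbb E\tau\le K(1+17/400)\le2K$. Consequently $\mathbb E\|f_\tau\|=2\varepsilon\,\mathbb E\tau\le4K\varepsilon$.

Let $W=f_\tau(X)$ for an independent uniform item $X$. At least half the coordinates move at each step, so $\mathbb EW^2\ge\mathbb EV/2$. The stopping rule gives $\|f_\tau\|_2^2+V>\nu^2$, and hence $\mathbb EW^2\ge\nu^2/3$.

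Burkholder's inequality bounds the fourth moment of a martingale started at zero by an absolute constant times the second moment of its quadratic variation. Thus $\mathbb EW^4\lesssim\nu^4$. Hölder's inequality now yields

$$4K\varepsilon\ge\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\gtrsim\nu.$$

Finally, for $K\ge250$, Theorem 4.1 gives $\lambda/K\lesssim\varepsilon^\star\le240\rho/K\lesssim\lambda/K$. This proves all the assertions. □

### C.2 Proof of Corollary 6.2

Take the prior uniform on the constant functions $\pm1$. Every low-effort response has regret at least one with probability at least $1/2$. High effort must be optimal, so $M\ge c$.

Theorems 4.1 and 6.1 now show that the infimum of the feasible caps at $m$ audits is of order $c(1+\lambda/\varepsilon)$. Substitute $\lambda=\min\{1,d^{1/4}/\sqrt m\}$, add $gm$, and minimize over positive integers $m$. The first branch gives order $c+g+c/\varepsilon$. In the second branch, the minimum of $gm+cd^{1/4}/(\varepsilon\sqrt m)$ over real $m>0$ is of order $(c^2g\sqrt d/\varepsilon^2)^{1/3}$. Rounding up adds at most $g$, and every design spends at least $g$. □

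### C.3 Proof of Theorem 6.3

Fix $K\ge400$. Items are uniform on a set of size $d$. We take $d$ large depending on $K$, and then $m$ large depending on both. In this subsection, put

$$\lambda^2=\frac{\sqrt d}{2m},\qquad\omega=\frac{36}{\sqrt K}.$$

*The class.* Draw $J=\lceil e^{\sqrt d}\rceil$ independent uniform sign vectors $h_1,\dots,h_J$. By Hoeffding's inequality and a union bound, with probability tending to one,

$$|\langle h_i,h_j\rangle|\le1/K\qquad(i\ne j). \tag{13}$$

The quantity $N=J^{-2}\sum_{i,j}\exp(\sqrt d\,\langle h_i,h_j\rangle/2)$ has mean at most $e^{\sqrt d/2}/J+e^{1/8}$, which is below $1.2$ for large $d$. By Markov's inequality, we can fix vectors satisfying both (13) and $N\le2$. Let $\mathcal H=\{\pm h_1,\dots,\pm h_J\}$.

The uniform mixture of the laws $P_{\lambda h_j}^m$ has $\chi^2$ divergence from $P_0^m$ equal to

$$J^{-2}\sum_{i,j}\big(1+\lambda^2\langle h_i,h_j\rangle\big)^m-1\le N-1\le1.$$

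Its total variation distance from $P_0^m$ is at most $1/2$. Since $\|\lambda h_j\|=\lambda$, we conclude that $\rho\ge\lambda$.

*The contract.* An option consists of predictions $p\in[-2,2]^{\mathcal X}$, a benchmark $\theta\in[-1/\lambda,1/\lambda]$, a list $L\subseteq\mathcal H$ with $|L|\le K$, and a judge $h$. It must satisfy

$$\langle h',p\rangle\le\lambda\theta\qquad\text{for all }h'\in\mathcal H\setminus L. \tag{14}$$

Relabel with conditional mean $\{Y-p(X)\}/3$, obtaining labels $Y_i'$. Put

$$V_x=\sqrt{d/m}\sum_{i:X_i=x}Y_i',\qquad\widehat y_h=\widehat S_h/\lambda.$$

The payment is one third of

$$\mathbf 1\Big\{\sum_xV_x^2\le d\Big\}+\Big(1-\frac{|L|}K\Big)+\frac1{10}\left[\frac12+\frac{\widehat y_h-\theta}{2\omega}\right]_0^1+\frac1{10}\left[1-\frac{\max_{h'\in L\cup\{h\}}\widehat y_{h'}-\widehat y_h}{\omega}\right]_0^1. \tag{15}$$

It lies in $[0,1]$. Its conditional mean given the audits is continuous in $(p,\theta)$, so the menu is closed.

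*Expected payments.* Put $y_h=\langle h,f\rangle/\lambda$ and $e=\|f-p\|_2^2/\lambda^2$. Let $F(e)$ be the probability that a standard normal variable exceeds $e/(18\sqrt2)$. Define $\bar u$ from (15) by replacing the indicator with $F(e)$ and each $\widehat y$ with $y$. We claim that $d$ and $m$ can be chosen so that $|3u_a(f)-\bar u|\le1/(2K)$ for all options and all $f$.

The last two terms of (15) are Lipschitz functions of at most $K+1$ variables $\widehat y$. Each variable has mean squared error at most $2/\sqrt d$. Their contribution to the error therefore vanishes uniformly as $d\to\infty$.

For the indicator, put $\xi=(f-p)/3$ and $\kappa=m\|\xi\|_2^2=\sqrt d\,e/18$. The vector $V$ has covariance $I-\xi\xi^{\mathsf T}/d$, and its mean has squared Euclidean norm $\kappa$. For fixed $d$, as $m\to\infty$, the expectation of the indicator differs from the noncentral chi-square probability $\Pr\{\chi_d^2(\kappa)\le d\}$ by $o(1)$, uniformly in $\xi$. To check uniformity, pass to subsequences. If $\kappa$ stays bounded, then $\xi\to0$ and the multivariate central limit theorem applies. If $\kappa\to\infty$, both probabilities vanish by Chebyshev's inequality.

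Similarly, as $d\to\infty$, the chi-square probability differs from $F(e)$ by $o(1)$ uniformly in $\kappa$. The variable $\chi_d^2(\kappa)$ has mean $d+\kappa$ and variance $2d+4\kappa$. The central limit theorem applies when $\kappa/\sqrt d$ stays bounded, and both probabilities vanish when it diverges. This proves the claim.

*Nearly optimal options.* Fix $f$ and an option within $5/K$ of optimal. No other option has a value of $\bar u$ larger by more than $16/K$. Let $h^\star$ be a best judge and put $y^\star=y_{h^\star}$.

The option $(f,y^\star,\varnothing,h^\star)$ maximizes the first, second, and fourth terms of $\bar u$, and its third term is $1/20$. Comparing with it, and using $16/K\le0.04$, gives

$$\tfrac12-F(e)+|L|/K\le0.09,\qquad y_h>\theta-\omega.$$

The second inequality holds because the third term cannot be zero. The first implies $|L|+1\le K$, $e\le6$, and $-F'\ge1/70$ on $[0,e]$. Three cases cover all possibilities.

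If $h^\star\in L$, replace $h$ by $h^\star$. The fourth term rises by $\frac1{10}\min\{1,(y^\star-y_h)/\omega\}$, and no term falls. Hence $y^\star-y_h\le160\omega/K$.

If $y^\star\le\theta+\omega$, make the same replacement. The third term rises by $(y^\star-y_h)/(20\omega)$, and no term falls. Hence $y^\star-y_h\le320\omega/K$.

Finally, suppose $h^\star\notin L$ and $y^\star>\theta+\omega$. Then (14) gives $\langle h^\star,f-p\rangle>\omega\lambda$. Consider the option

$$\big(p+\omega\lambda h^\star,\ \theta+\omega/K,\ L\cup\{h^\star\},\ h^\star\big).$$

It satisfies (14) because of (13), and its benchmark is below $y^\star\le1/\lambda$. Its predictions have absolute value at most $1+(\sqrt{6d}+\omega)\lambda$, which is below $2$ for large $m$. It is therefore available.

Expanding the square shows that this option lowers $e$ by more than $\omega^2$. The second term falls by $1/K$, the third falls by at most $1/(20K)$, and the fourth is maximal. Thus $\bar u$ rises by at least

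$$\frac{\omega^2}{70}-\frac1K-\frac1{20K}>\frac{16}K,$$

a contradiction.

Every option within $5/K$ of optimal therefore satisfies

$$\Delta(h,f)=\lambda(y^\star-y_h)\le\frac{320\,\omega\lambda}{K}\le\frac{11520\,\rho}{K^{3/2}}.$$

Lemma A.2 completes the proof. □
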